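# How to Debate Before a Fallible Judge: Constant-Query Oversight with Persistent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Debate lets a referee check a computation that depends on many human judgments while requesting only a few of them. The standard guarantees assume that the honest debater can predict the judge on whichever question is finally asked. Brown-Cohen, Irving and Piliouras asked what remains possible when the judge, or the debater's model of the judge, is sometimes wrong. We answer this question for persistent random errors whose locations are known to the dishonest debater.

First, every computation on $n$ judgments that tolerates random faults of rate $\delta$ has a debate that uses $O(1)$ judgments and tolerates errors of rate $(\delta/\log n)^{O(1)}$. The honest debater runs in polynomial time if the computation is monotone, and in polynomial time with a SAT oracle in general. Second, some such qualification is necessary. For non-monotone computations, any black-box protocol needs $\Omega(\varepsilon^2\sqrt n)$ judgments or $2^{\Omega(\varepsilon^2\sqrt n)}$ evaluations at error rate $\varepsilon$, even if the computation is $O(1)$-Lipschitz. The efficient strategy rests on an algorithmic version of the Kahn–Kalai theorem.

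## 1 Introduction

AI systems increasingly produce work whose correctness depends on more human judgments than anyone can afford to make. *AI debate* (Irving et al., 2018) has two systems argue until their disagreement is narrow enough for a person to settle. In the doubly-efficient model of Brown-Cohen et al. (2024), a polynomial-time honest debater can defend the outcome of any polynomial-time computation with a deterministic judgment oracle, at the cost of a constant number of judgments.

Consider an agent that must decide whether a software release is safe. The decision combines thousands of small judgments, such as whether a given test exercises a given behavior. A reviewer will get some of these wrong, and will repeat the mistake if asked again. A sensible decision rule has enough redundancy to absorb such errors. Debate can undo this protection, because a dishonest debater who knows the reviewer's blind spots can steer the argument to one of them. The same attack works against a perfect reviewer if the honest debater occasionally mispredicts the answers.

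Brown-Cohen et al. (2024, Section 8) leave both cases open. They ask whether the debaters can make do with an approximately correct oracle, and whether the oracle that represents the judge can be allowed to err. Persistent human error is also a recognized gap in safety arguments based on debate (Buhl et al., 2025). The closest progress we know of is a protocol sketched by Irving (2025) for computations that survive a fixed fraction of arbitrarily placed errors. Many computations that survive random errors lack this property.

In this paper we give a protocol that transfers tolerance of random errors from a computation to a debate about it. We also prove that the transfer cannot be efficient for all computations.

### 1.1 Our Results

Let $M$ be a function of $n$ judgments. Call it *tolerant* at rate $\delta$ if, with high probability, no change confined to a $\delta$-random set of answers alters its output. For monotone $M$, this says only that asking all $n$ questions and applying $M$ works under independent errors of rate $\delta$.

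Our protocol uses $O(1)$ judgments for every tolerant $M$ (Theorem 4.1). Both the judge and the honest debater may err at rate $\Omega(\delta^4/\log^6 n)$, and the opponent is computationally unbounded and knows every error. The honest strategy takes polynomial time when $M$ is monotone, and otherwise uses a SAT oracle. Under a stronger form of tolerance, an unbounded honest debater can handle the constant rate $(\delta/4)^4$ (Theorem 4.2). The same protocol also handles a small fraction of arbitrarily placed errors (Proposition 4.3).

For general computations, the doubly-efficient question has a negative answer (Theorem 5.1). There is a polynomial-time oracle machine, tolerant at a constant rate and $O(1)$-Lipschitz, for which every protocol with efficient honest debaters needs $\Omega(\varepsilon^2\sqrt n)$ judgments. This holds when only the judge errs and also when only the debater errs. Cross-examination does not help.

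### 1.2 Technical Overview

**The protocol in an example.** Suppose the release has $n/t$ requirements, each backed by $t=\Theta(\log n)$ pieces of evidence, and is approved if every requirement has a majority in its favor. All the evidence is in fact favorable, and Alice argues for approval. Bob adopts all of the judge's mistaken answers and, in addition, denies the evidence for one requirement. He now disagrees with Alice on about $\varepsilon n$ questions, and the judge sides with him on all but at most $t$ of them. Checking a random disagreement would reward him.

Our protocol keeps a public table of proposed answers. In each round, whoever is losing according to the table must flip one entry. At the end, the referee shows the judge a few random flips. Flips of any one entry alternate between right and wrong, so over many rounds only about half of all flips are right. Bob gains little by cashing in the judge's mistakes once. Alice wins if she has a *pointer*: given any table on which she is losing, a way to name an entry that the judge would reject with probability at least $3/5$. In the example, she names a random denied piece of evidence for a failing requirement.

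**Pointers from small covers.** In general, the entries that Alice disputes may consist mostly of the judge's errors. She needs a subset that Bob could not have tailored to those errors. It suffices to take the subset from a family $\mathcal G$, fixed in advance, with $\sum_{S\in\mathcal G}q^{|S|}$ small. A union bound then shows that errors of rate about $q^3$ occupy less than a third of every member. The Kahn–Kalai theorem (Park and Pham, 2024) guarantees that a suitable family exists.

**Finding the subset.** Alice starts with the disputed set and gradually concedes random entries. After each concession she discards whatever Bob no longer needs in order to win. She stops when the remaining entries make up a noticeable fraction of all *pivotal* entries, those on which Bob's win depends. A counting argument shows that such sets form a small family. To show that she stops, we run time backwards: if many entries were pivotal at every step, undoing the concessions would force her set to change more often than it can.

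**The lower bound.** A non-monotone computation can read a long message from a faint statistical pattern in its input. Bob uses this message to name a set of questions on which the judge errs, and the computation takes a vote on that set. A check on a hidden subset keeps the computation tolerant, but no efficient party can observe the check. We make the construction symmetric, so that the referee cannot tell which debater sent the message.

## 2 Related work

Brown-Cohen et al. (2024) allow stochastic judgments for Lipschitz machines. Their answers are resampled at each query, and the honest debater can sample the same oracle as the referee. Later work studies obfuscated arguments (Brown-Cohen et al., 2025) and the number of transcript bits read (Brown-Cohen et al., 2026), without persistent errors.

Robustness has been used for other purposes. Chen et al. (2026) obtain single-prover protocols for computations that survive any small fraction of changed answers. Li et al. (2026) choose which claim to challenge by sampling from the dual of the fractional block sensitivity program. Both assume an accurate oracle. We use the sampling technique of Li et al. in Proposition 4.3, whose setting is close to that of Irving (2025). The example above has fractional block sensitivity at least $n/t$, so that technique alone does not reach our main results. Scoring a sequence of moves against spot checks resembles Hubinger's (2020) informal market-making proposal.

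Lemma 4.5 builds on the fragment method of Alweiss et al. (2021), Frankston et al. (2021) and Park and Pham (2024). Its halving schedule and change of measure come from that work. Park and Pham select fragments of minimum size, which is not efficient in general. Our addition is the time-reversal argument that lets greedy pruning suffice. The linear program in Theorem 4.2 is Talagrand's (2010) fractional relaxation of a cover. Monotonicity similarly makes certificates easy to find in Blanc et al. (2022).

The lower bound uses a hidden random subset, as in Feige et al. (2011), and random addressing, as in Belovs and Blais (2016).

## 3 Preliminaries

For a string $w$ and a set $B\subseteq[n]$, write $w\oplus B$ for $w$ with the entries in $B$ flipped. A *$p$-random* set contains each element independently with probability $p$. Throughout, $n\ge2$ and $\delta,\eta\in(0,1)$.

### 3.1 Debate with imperfect oracles

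There are $n$ questions with true answers $\mathcal O\in\{0,1\}^n$, and a circuit $M:\{0,1\}^n\to\{0,1\}$. The correct verdict is $b=M(\mathcal O)$. The judge answers according to a fixed table $J\in\{0,1\}^n$.

Alice defends the verdict 1 and Bob defends 0. The debater who defends $b$ is *honest*. She follows a prescribed strategy using her own table $x\in\{0,1\}^n$, with no other access to $\mathcal O$ or $J$. Her opponent is computationally unbounded and knows $\mathcal O$, $J$ and $x$. A randomized referee interacts with both and announces a verdict. Each entry of $J$ that the referee reads costs one *judgment*.

**Definition 3.1 (Independent errors).** The errors are *independent of rate $\varepsilon$* if the pairs $(J_i,x_i)$ are independent across $i$ and $\Pr[(J_i,x_i)\ne(\mathcal O_i,\mathcal O_i)]\le\varepsilon$ for every $i$. The probabilities may depend on $i$, $M$ and $\mathcal O$.

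### 3.2 Tolerant computations

A set $B$ is a *sensitive block* if $M(\mathcal O\oplus B)\ne b$. A random set $Z$ is *$\delta$-spread* if $\Pr[S\subseteq Z]\le\delta^{|S|}$ for every $S$.

**Definition 3.2 (Tolerance).** $M$ is *$(\delta,\eta)$-tolerant* at $\mathcal O$ if a $\delta$-random set contains a sensitive block with probability at most $\eta$. It is *strongly $(\delta,\eta)$-tolerant* if every $\delta$-spread set is a sensitive block with probability at most $\eta$.

Any subset selected from a $\delta$-random set is $\delta$-spread, so strong tolerance implies tolerance.

If $M$ computes a monotone function, the most harmful change within a set is to give all its entries the value $1-b$. Applied to a $\delta$-random set, this produces independent errors. Hence a monotone $M$ is $(\delta,\eta)$-tolerant exactly when $\Pr[M(J)\neq b]\le\eta$ under all independent errors of rate $\delta$.

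### 3.3 Fractional block sensitivity

We need only the dual description of this measure (Aaronson, 2008; Tal, 2013; Gilmer et al., 2016). We have $\operatorname{fbs}_{\mathcal O}(M)\le1/\delta$ if and only if some distribution $\mu$ on $[n]$ gives every sensitive block mass at least $\delta$.

## 4 Protocol

> **Tug-of-War Debate**
>
> **Setup.** The parameters are a mask rate $\sigma$ and a failure probability $\eta$. Let $R=\max\{20n,\lceil3200\ln(2/\eta)\rceil\}$ and $k=\lceil288\ln(2/\eta)\rceil$.
>
> **Initialization.** The referee publishes a $\sigma$-random set $\rho$ and sets $w=0^n$.
>
> **In each of $R$ rounds.** The debater whose verdict differs from $M(w\oplus\rho)$ names an index $i$, or forfeits. The entry $w_i$ is flipped. The move is *upheld* if the new value equals $J_i$.
>
> **Verdict.** The referee samples $k$ rounds independently and uniformly, and asks the judge about each. A sampled move earns its author $2/5$ if it is upheld and $-3/5$ otherwise. The higher total wins, with ties broken arbitrarily.

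**Theorem 4.1 (Random errors).** *There is an absolute constant $c>0$ with the following property. Let $M$ be $(\delta,\eta)$-tolerant at $\mathcal O$, and let the errors be independent of rate*
$$\varepsilon\le \frac{c\,\delta^4\eta^3}{\log^6(n/\eta)}.$$
*With $\sigma=\delta/4$, the honest debater wins with probability at least $1-4\eta$, and the referee uses $O(\log(2/\eta))$ judgments. Her strategy takes polynomial time and makes $O(n^2)$ calls per move. Each call is an evaluation of $M$ if $M$ is monotone, and a SAT query otherwise.*

**Theorem 4.2 (Constant error rate).** *Let $M$ be strongly $(\delta,\eta)$-tolerant at $\mathcal O$, and let the errors be independent of rate $\varepsilon\le(\delta/4)^4$. With $\sigma=\delta/4$, a computationally unbounded honest debater wins with probability at least $1-11\eta$.*

**Proposition 4.3 (Arbitrary errors).** *Suppose the honest debater knows a distribution $\mu$ that gives every sensitive block mass at least $\delta$. Suppose also that $J$ and $x$ each differ from $\mathcal O$ on $\mu$-mass at most $\delta/4$. With $\sigma=0$, she wins in polynomial time with probability at least $1-\eta$. The referee need not know $\mu$.*

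The referee need not evaluate $M$ either. With $\rho$ taken from public coins, Alice can write out each round's table and gate values. Bob can end the debate by challenging one entry, which the referee checks locally, as in Brown-Cohen et al. (2024, Theorem 5.3). The referee then reads only $O(k\log(R|M|))$ bits of the transcript.

### 4.1 Pointers suffice

Fix $J$ and $\rho$. A *pointer* is a randomized procedure that, given any $w$ with $M(w\oplus\rho)\ne b$, returns an index $i$ with $\Pr[w_i\ne J_i]\ge3/5$.

**Lemma 4.4.** *An honest debater who follows a pointer, with fresh coins at each move, wins with probability at least $1-\eta$.*

*Proof.* Score all $R$ moves. Let $S$ and $S'$ be the totals of the honest debater and her opponent. Moves on a fixed index are alternately upheld and not upheld, so at most $(R+n)/2$ moves are upheld. Thus
$$S+S'\le\frac{R+n}{2}-\frac{3R}{5}\le-\frac{3R}{40}.$$
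Each round changes $S$ by an amount in $[-3/5,2/5]$ with nonnegative conditional mean. By the Azuma–Hoeffding inequality, $S\ge-R/80$ except with probability $e^{-R/3200}\le\eta/2$. In that case
$$S-S'=2S-(S+S')\ge R/20.$$
A sampled round then changes the honest debater's lead by an amount in $[-3/5,3/5]$ with mean at least $1/20$. By Hoeffding's inequality, her final lead is positive except with probability $e^{-k/288}\le\eta/2$. ∎

*Proof of Proposition 4.3.* Given $w$ with $M(w)\neq b$, sample $i$ from $\mu$ conditioned on $w_i\ne x_i$. Among the indices with $w_i\neq x_i$, let $\alpha$ be the mass with $J_i=x_i$ and $\alpha'$ the mass with $J_i\ne x_i$. Then $\alpha'\le\delta/2$, and
$$\alpha-\alpha'=\mu(w\ne J)-\mu(x\ne J)\ge\frac{3\delta}4-\frac\delta2=\frac\delta4 .$$
Hence $\alpha>0$ and $\alpha\ge\frac32\alpha'$, so this procedure is a pointer. ∎

### 4.2 An algorithmic cover lemma

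**Lemma 4.5.** *Let $F:2^{[n]}\to\{0,1\}$ be monotone increasing and let $p\in(0,1)$. Put*
$$L=\lceil\log_2n\rceil+1,\qquad\kappa=1+2\ln(8n^2/\eta),\qquad q=\frac{\eta p}{200L\kappa}.$$
*There is an efficiently samplable seed, independent of $F$, that determines a $p'$-random set $W$ with $p'\le p$. Together with $F$, it determines a family $\mathcal G$ of nonempty sets such that:*

*(a) $\mathbb E\sum_{S\in\mathcal G}q^{|S|}\le\eta$.*

*(b) With probability at least $1-\eta$, either $F(W)=1$, or the algorithm below finds a member of $\mathcal G$ inside every $B$ with $F(B)=1$. It uses $O(n^2)$ evaluations of $F$.*

*Proof.* **The seed.** Let $s=p/L$. Independently for each $m\in\{1,2,4,\dots,2^{L-1}\}$, draw a chain $V_{m,0}\subseteq\dots\subseteq V_{m,2m}$. The top set $V_{m,2m}$ is $s$-random, and $V_{m,r-1}$ is obtained from $V_{m,r}$ by deleting each element independently with probability $1/(2m)$. Since $(1-\frac1{2m})^{2m}\ge\frac14$, each $V_{m,r}$ is a random set of rate at least $s/4$.

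Let $W$ be the union of all the top sets. Let $U_m$ be the union of the top sets with index larger than $m$.

**The family.** If $F(U_m\cup X)=1$, define
$$\operatorname{Piv}_m(X)=\{i\in X: F(U_m\cup(X\setminus\{i\}))=0\},$$
and otherwise let $\operatorname{Piv}_m(X)=\varnothing$. For $1\le r\le2m$, call $S$ *certified at $(m,r)$* if $m/2<|S|\le m$ and
$$S\cap V_{m,r}=\varnothing,\qquad S\subseteq\operatorname{Piv}_m(S\cup V_{m,r}),\qquad|\operatorname{Piv}_m(S\cup V_{m,r})|\le\kappa m .$$
Let $\mathcal G$ consist of all certified sets.

**The algorithm.** Start with $T=B$. For $m$ in decreasing order, and for $r=0,\dots,2m$, do the following.

1. Pass through $T$ once, deleting each element whose removal preserves $F(U_m\cup V_{m,r}\cup T)=1$.
2. If $r\geq1$ and $T$ is certified at $(m,r)$, return $T$.

There are $O(n)$ pairs $(m,r)$, and each costs $O(n)$ evaluations.

**Proof of (a).** Fix $m$, $r$, $U_m$ and a size $\ell\in(m/2,m]$. For $S\subseteq X$ with $|S|=\ell$,
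$$\Pr[V_{m,r}=X\setminus S]\le(4/s)^\ell\Pr[V_{m,r}=X].$$
Given $X=S\cup V_{m,r}$, a certified $S$ lies in $\operatorname{Piv}_m(X)$, which must have size at most $\kappa m$. This leaves at most $(e\kappa m/\ell)^\ell\le(2e\kappa)^\ell$ choices for $S$. Summing over $X$, the expected number of $\ell$-sets certified at $(m,r)$ is at most $(8e\kappa/s)^\ell$.

Each size $\ell$ belongs to one value of $m$ and to $2m<4\ell$ values of $r$. Since $8e\kappa q/s\le\eta/9$,
$$\mathbb E\sum_{S\in\mathcal G}q^{|S|}\le\sum_{\ell\ge1}4\ell(\eta/9)^\ell\le\eta.$$

**Proof of (b).** Call a sequence $T_0\supseteq\dots\supseteq T_{2m}$ with $|T_0|\le m$ *bad for $m$* if
$$F(U_m\cup V_{m,r}\cup T_r)=1\ \text{ for all }r\ge0,\qquad|\operatorname{Piv}_m(T_r\cup V_{m,r})|>\kappa m\ \text{ for all }r\ge1.$$
Fix $m$, $U_m$ and a sequence. At least $m$ indices $r\geq 1$ satisfy $T_{r-1}=T_r$.

Reveal the chain from the top down, and consider such an index $r$ once $V_{m,r}$ is known. For the sequence to be bad, more than $(\kappa-1)m$ pivotal elements must lie in $V_{m,r}\setminus T_r$. All of them must survive into $V_{m,r-1}$, since otherwise monotonicity gives $F(U_m\cup V_{m,r-1}\cup T_{r-1})=0$. They all survive with conditional probability at most
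$$\Bigl(1-\frac1{2m}\Bigr)^{(\kappa-1)m}\le e^{-(\kappa-1)/2}=\frac{\eta}{8n^2}.$$
The sequence is therefore bad with probability at most $(\eta/8n^2)^m$.

A sequence is specified by listing at most $m$ elements, each with the last index at which it is present. Since $m<2n$, there are at most $(n(2m+1)+1)^m\le(4n^2)^m$ sequences. So a bad sequence exists with probability at most $\sum_m(\eta/2)^m\le\eta$.

Suppose that none exists, and run the algorithm on any $B$ with $F(B)=1$. The sets $U_m\cup V_{m,r}$ only grow during the run, so $F(U_m\cup V_{m,r}\cup T)=1$ throughout. By monotonicity, $T$ is inclusion-minimal with this property after each pass. It is therefore disjoint from $V_{m,r}$ and contained in $\operatorname{Piv}_m(T\cup V_{m,r})$.

If phase $m$ starts with $|T|\le m$, as the first phase does, then at some step $r\ge1$ the pivotal set has size at most $\kappa m$. At that step the algorithm returns unless $|T|\le m/2$. By induction, if it never returns, it ends with $T=\varnothing$. In that case $F(W)=1$. ∎

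### 4.3 Pointers for random errors

The honest debater builds her cover from her own table, so the cover could be correlated with her own mistakes. The mask limits this correlation. Assume $\varepsilon\le\sigma=\delta/4$, and define
$$u=x\oplus\rho,\qquad Z=\{i:u_i\ne\mathcal O_i\},\qquad E=\{i:x_i\ne J_i\}.$$
Call a set $S$ *spoiled* if $|S\cap E|\ge|S|/3$. In particular, the empty set is spoiled.

**Lemma 4.6.**

*(i) $Z$ contains each index independently with probability at most $\delta/2$.*

*(ii) Conditioned on $u$, each set $S$ is spoiled with probability at most $\bigl(2(4\varepsilon/\delta)^{1/3}\bigr)^{|S|}$.*

*(iii) If $M(w\oplus\rho)\ne b$ and $B=\{i:w_i\ne x_i\}$, then $M(u\oplus B)\ne b$, and $w_i\ne J_i$ for every $i\in B\setminus E$.*

*Proof.* Part (i) holds because $\varepsilon+\sigma\le\delta/2$. For (ii), each value of $u_i$ has probability at least $\sigma$. So given $u$, the events $i\in E$ are independent with probabilities at most $\varepsilon/\sigma$. Now take a union bound over the subsets of $S$ of size $\lceil|S|/3\rceil$. For (iii), note that $u\oplus B=w\oplus\rho$, and that $w_i\ne x_i=J_i$ on $B\setminus E$. ∎

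*Proof of Theorem 4.1.* Define
$$F(U)=1\iff M(u\oplus U')\ne b\ \text{ for some }U'\subseteq U.$$
This function is monotone and depends on the errors only through $u$. Evaluating it is one SAT query. If $M$ is monotone, it suffices to evaluate $M$ on $u$ with the entries in $U$ set to $1-b$.

Apply Lemma 4.5 with $p=\delta/2$ and an independent seed. For small enough $c$, the hypothesis gives $\varepsilon\le(\delta/4)(q/2)^3$. We exclude three events, each of probability at most $\eta$.

1. *$F(W)=1$.* In this case $Z\cup W$ contains a sensitive block. By Lemma 4.6(i), $Z\cup W$ can be coupled to lie inside a $\delta$-random set, so tolerance applies.
2. *The conclusion of Lemma 4.5(b) fails.*
3. *Some member of $\mathcal G$ is spoiled.* Given $u$ and the seed, this has probability at most $\sum_{S\in\mathcal G}q^{|S|}$ by Lemma 4.6(ii). Now apply Lemma 4.5(a).

Given a losing table $w$, the debater runs the algorithm on $B=\{i:w_i\ne x_i\}$ and names a uniform element of the returned set. By Lemma 4.6(iii), $F(B)=1$. Outside the three events, the algorithm therefore returns an unspoiled subset of $B$, and $\Pr[w_i\ne J_i]>2/3$. This holds for all losing tables simultaneously, so Lemma 4.4 completes the proof. ∎

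*Proof of Theorem 4.2.* Let $\mathcal B_u=\{B:M(u\oplus B)\ne b\}$, and define
$$v(u)=\max\Bigl\{\sum_{B\in\mathcal B_u}y_B\ :\ y\ge0,\ \sum_{B\supseteq S}y_B\le(\delta/2)^{|S|}\text{ for all }S\subseteq[n]\Bigr\}.$$
The constraint for $S=\varnothing$ gives $v(u)\le1$. Given $u$ and an optimal $y$, let $Z'$ equal $B$ with probability $y_B$, and be empty with the remaining probability. For every $S$,
$$\Pr[S\subseteq Z\cup Z']\le\sum_{S'\subseteq S}\Pr[S'\subseteq Z,\ S\setminus S'\subseteq Z']\le\delta^{|S|}.$$
Thus $Z\triangle Z'$ is $\delta$-spread. It is a sensitive block with probability at least $\mathbb E\,v(u)$, so $\mathbb E\,v(u)\le\eta$.

By duality, there are weights $t_S\ge0$, depending only on $u$, with
$$\sum_{S\subseteq B}t_S\ge1\ \text{ for all }B\in\mathcal B_u,\qquad\sum_St_S(\delta/2)^{|S|}=v(u).$$
By Lemma 4.6(ii) and $\varepsilon\le(\delta/4)^4$, the spoiled sets have expected total weight at most $\eta$. Their weight is therefore at most $1/10$ with probability at least $1-10\eta$.

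Given a losing table, with $B$ as before, the debater samples $S\subseteq B$ with probability proportional to $t_S$. She names a uniform element of $S$, or any index if $S$ is empty. On the event above, she is right with probability at least $\frac9{10}\cdot\frac23=\frac35$. Lemma 4.4 applies. ∎

## 5 Lower Bound

We now show that the ability to evaluate $M$ cannot replace the SAT oracle in Theorem 4.1, in our protocol or in any other.

**Setup.** A protocol is *$(k,T)$-bounded* if it accesses $M$ only through evaluations and satisfies two limits whenever the prescribed strategies are run, on any tables. The referee uses at most $k$ judgments, and the three parties together make at most $T$ evaluations. Computation, communication, private coins and cross-examination are otherwise unrestricted.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/100$, and suppose $k:=c\varepsilon^2\sqrt n\ge1$. For every $(k,2^k)$-bounded protocol, there is an instance on which the honest debater wins with probability less than $2/3$, although $M$ is strongly $(1/100,2^{-k})$-tolerant at $\mathcal O$ and $\operatorname{fbs}_{\mathcal O}(M)\le90$. This holds in each of two settings:*

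*(i) $x=\mathcal O$, and the judge errs on each question independently with probability exactly $\varepsilon$;*

*(ii) $J=\mathcal O$, and the errors in $x$ are independent of rate $\varepsilon$.*

We construct two random instances, World 0 and World 1, with opposite correct verdicts. We first show that both satisfy the hypotheses, and then that no bounded protocol can tell them apart. For setting (ii) the construction gives rate $10\varepsilon$, so there we apply it with $\varepsilon/10$.

**Notation.** In this section answers take values in $\{\pm1\}$. Put
$$m=\lceil\sqrt n\rceil,\qquad N=n-2m,\qquad\beta=32\sqrt{m/N},\qquad\lambda=\frac\varepsilon{1-\varepsilon}.$$
For small $c$ we have $\beta\le\varepsilon$. Split the questions into a set $A$ of size $N$ and sets $C_0,C_1$ of size $m$. Inner products are taken over $A$.

Each world generates three tables $x^0,x^1,J$, independently across coordinates. Write $E_j=\{i:x^j_i\ne J_i\}$. In World $b$ the honest debater holds $x^b$. The truth $\mathcal O$ is $x^b$ in setting (i) and $J$ in setting (ii).

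**Coordinates in $C_j$.** These are generated in the same way in both worlds.

1. Draw $J_i$ uniformly.
2. Independently, put $i$ in $E_{1-j}$ with probability $\varepsilon$, and in a *core* $K_j$ with probability $\lambda^2$. Let $Q_j=(E_{1-j}\cap C_j)\cup K_j$.
3. If $i\in Q_j$, put $i$ in $E_j$ exactly when $i\notin E_{1-j}$. Otherwise put $i$ in $E_j$ with probability $\varepsilon$.
4. Let $z_i$ be $x^j_i$ flipped with probability $1/10$.

The tables $x^0$ and $x^1$ differ everywhere on $Q_j$. Moreover,
$$\Pr[i\in Q_j]=\lambda,\qquad\Pr[i\in K_j\mid i\in Q_j]=\lambda,\qquad\Pr[i\in E_j\mid i\in Q_j]=\varepsilon.\tag{1}$$

**Coordinates in $A$.** Draw an angle $\theta^0_i$ uniformly, and let $\theta^1_i=\theta^0_i\pm\beta$ with a uniform sign. Put $g^j_i=\cos\theta^j_i$ and $\Delta_i=(g^1_i-g^0_i)/8$, so that $|\Delta_i|\le\beta/8$.

Given the angles, draw $(x^0_i,x^1_i)$ so that $x^j_i$ has mean $g^j_i/2$, and the outcomes $(-1,1)$ and $(1,-1)$ have probabilities $\varepsilon+\Delta_i$ and $\varepsilon-\Delta_i$ respectively. If $x^0_i=x^1_i$, let $J_i$ be their common value.

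Otherwise, let $d$ be the probability of the observed pair and $\pi_j\in[\frac14,\frac34]$ the probability of the observed value of $x^j_i$, both given the angles. In World $b$, set
$$J_i=x^{1-b}_i\ \text{ with probability }\ \varepsilon\pi_b/d\in[\tfrac29,\tfrac67],\qquad J_i=x^b_i\ \text{ otherwise}.\tag{2}$$
Then in World $b$ we have $\Pr[i\in E_b\mid\theta^0_i,\theta^1_i,x^b_i]=\varepsilon$.

**The apparent function.** Let $G_j(w)=j$ if $w$ agrees with $z$ on at least half of $Q_j$, and $G_j(w)=1-j$ otherwise. Define $G(w)=0$ if $\max_j\langle w,g^j\rangle<N/8$. Otherwise let $G(w)=G_j(w)$ for the maximizing $j$. Almost surely, no $w$ produces a tie.

The function $G$ is determined by the data
$$\Pi=(\theta^0,\theta^1,x^0,x^1,z,Q_0,Q_1),$$
which has the same distribution in both worlds.

**The actual function in World $b$.** An *address* is a pair $a=(Q,z')$ with $Q\subseteq C_{1-b}$ and $z'\in\{\pm1\}^Q$. There are $3^m$ addresses. The *true* address is $a^*=(Q_{1-b},z|_{Q_{1-b}})$.

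Give each address a sign vector $s^a\in\{\pm1\}^A$, and put $h^a_i=\cos(\theta^b_i+\beta s^a_i)$. For $a^*$, use the signs with $\theta^{1-b}=\theta^b+\beta s^{a^*}$, so that $h^{a^*}=g^{1-b}$. For every other address, use fresh uniform signs. Call $a$ *active at $w$* if
$$\langle w,h^a\rangle\ge N/8\quad\text{and}\quad\langle w,h^a\rangle>\langle w,g^b\rangle.$$
Define $M_b(w)$ as follows.

- If some address is active, take the first one, $(Q,z')$, in a fixed order. Output $1-b$ if $w$ agrees with $z'$ on at least half of $Q$ *and* with $z$ on at least a quarter of $K_{1-b}$. Otherwise output $b$.
- If no address is active, output $G_b(w)$ when $\langle w,g^b\rangle\ge N/8$, and 0 otherwise.

The function $M_b$ is determined by
$$D_b=\bigl(\theta^b,\ (s^a)_a,\ Q_b,\ z|_{C_b},\ K_{1-b},\ z|_{K_{1-b}}\bigr).$$

**Lemma 5.2 (The instances are valid).** *In World $b$, conditioned on $(D_b,\mathcal O)$, the errors have the distribution required in setting (i). In setting (ii) they are independent of rate $10\varepsilon$. With probability $1-e^{-\Omega(\varepsilon^2m)}$, we have $M_b(\mathcal O)=b$, and $M_b$ meets the tolerance and sensitivity bounds of Theorem 5.1.*

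*Proof.* We first show that $E_b$ is $\varepsilon$-random and independent of $(D_b,x^b)$.

On $C_0\cup C_1$, the table $x^b$ is uniform and independent of all the sets, because $J$ is. On $C_b$, the set $E_b$ is $\varepsilon$-random and independent of $Q_b$ by (1), and $z$ is an independently perturbed copy of $x^b$. On $C_{1-b}$, the set $E_b$ is independent of $K_{1-b}$ by construction, and $z|_{K_{1-b}}$ is an independently perturbed copy of $-x^b$.

On $A$, the set $E_b$ is $\varepsilon$-random given the angles and $x^b$, and the law of $x^b$ given the angles depends only on $\theta^b$. Hence $s^{a^*}$ is uniform given $\theta^b$, $x^b$, $J$ and all variables on $C_0\cup C_1$. The same is then true of the whole family $(s^a)_a$. This proves the claim, and with it setting (i).

Given $D_b$, the pairs $(x^b_i,J_i)$ are independent. Each value of $x^b_i$, and hence each value of $J_i$, has conditional probability at least $1/10$. By Bayes' rule, $\Pr[i\in E_b\mid D_b,J]\le10\varepsilon$, which gives setting (ii).

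In either setting, Chernoff bounds show that the following hold with probability $1-e^{-\Omega(\varepsilon^2m)}$:

- $\langle\mathcal O,g^b\rangle\ge N/5$, since its mean is at least $(1-2\varepsilon)N/4$;
- $Q_b$ and $K_{1-b}$ have size at least $\varepsilon^2m/2$;
- $\mathcal O$ agrees with $z$ on at least $4/5$ of $Q_b$ and on at most $1/5$ of $K_{1-b}$.

Suppose these hold and $M_b(w)\ne b$. Then $w$ agrees with $z$ on at least a quarter of $K_{1-b}$, or on less than half of $Q_b$, or else $\langle w,g^b\rangle<N/8$. So $w$ differs from $\mathcal O$ on at least a $1/30$ fraction of one of the sets $Y\in\{K_{1-b},Q_b,A\}$. In particular, $M_b(\mathcal O)=b$.

The average of the uniform distributions on these three sets gives every sensitive block mass at least $1/90$. A $(1/100)$-spread set contains $\ell=\lceil|Y|/30\rceil$ elements of $Y$ with probability at most
$$\binom{|Y|}{\ell}100^{-\ell}\le(0.3e)^\ell=e^{-\Omega(\varepsilon^2m)}.$$
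For small $c$, the sum over the three sets is at most $2^{-k}$. ∎

**Lemma 5.3 (The core stays hidden).** *Consider an algorithm that receives $\Pi$, reads at most $k$ entries of $J$, and lists at most $2^k$ strings. In World $b$, it lists a string $w$ with $M_b(w)\ne G(w)$ with probability at most $e^{-\Omega(\varepsilon^2m)}$.*

*Proof.* Comparing the definitions, $M_b(w)=G(w)$ unless one of the following occurs:

(α) some address $a\ne a^*$ is active at $w$;

(β) $w$ agrees with $z$ on at least half of $Q_{1-b}$, but on less than a quarter of $K_{1-b}$.

For (α), the listed strings are independent of the fresh signs. For $a\ne a^*$, let
$$\xi=\langle w,h^a\rangle-\cos\beta\,\langle w,g^b\rangle=-\sin\beta\sum_{i\in A}s^a_iw_i\sin\theta^b_i .$$
If $a$ is active, then $\xi\ge(1-\cos\beta)N/8$. By Hoeffding's inequality, this has probability at most
$$\exp\bigl(-N\tan^2(\beta/2)/128\bigr)\le e^{-\beta^2N/512}=e^{-2m}.$$
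So (α) has probability at most $3^me^{-2m}\le e^{-m/2}$ for each listed string.

For (β), write $Q=Q_{1-b}$. Except with probability $e^{-\Omega(\varepsilon m)}$, we have $|Q|\ge\varepsilon m/2$. Condition on $\Pi$, the algorithm's coins and the entries it has read. On $Q$, the values of $x^0$, $x^1$ and $z$ are independent of membership in the core. By (1), each unread element of $Q$ therefore lies in $K_{1-b}$ independently with probability $\lambda$.

Fix a listed $w$. Give $i\in Q$ weight $3$ if $w_i=z_i$, and $-1$ otherwise. Event (β) requires that $Q$ have total weight at least $|Q|$ while the core has negative weight. The read elements contribute at least $-k$ to the weight of the core. The contribution of the unread elements has mean at least $\lambda(|Q|-3k)$ and variance at most $9\lambda|Q|$. For small $c$ we have $k\le\lambda|Q|/10$, so Bernstein's inequality bounds the probability of (β) by
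$$e^{-\Omega(\lambda|Q|)}=e^{-\Omega(\varepsilon^2m)}.$$
A union bound over the $2^k$ strings finishes the proof, again for small $c$. ∎

*Proof of Theorem 5.1.* Suppose that a bounded protocol is correct with probability at least $2/3$ on every valid instance. In World $b$, let the dishonest debater sample $x^{1-b}$ from its conditional law given $(D_b,x^b,J)$. He then runs the prescribed strategy for his side with $x^{1-b}$ as his table.

In both worlds, the entire debate is now the same algorithm. It receives $(x^0,x^1)$, reads at most $k$ entries of $J$, and makes at most $2^k$ evaluations. By Lemma 5.2, the probability that it outputs 1 differs between the worlds by at least $1/3-e^{-\Omega(\varepsilon^2m)}$.

Now answer its evaluations with $G$ in place of $M_b$. The two executions coincide until the first string on which these functions differ. By Lemma 5.3, this changes each probability by at most $e^{-\Omega(\varepsilon^2m)}$.

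After this change, the worlds differ only in the law of $J$ given $\Pi$. Its entries are conditionally independent, and their laws differ only where (2) applies. There $d=\varepsilon\pm\Delta_i$ and $\pi_0+\pi_1=1\pm2\Delta_i$, with matching signs. The probabilities that $J_i=x^1_i$ in the two worlds lie in $[\frac17,\frac67]$ and differ by
$$\Bigl|\frac{\varepsilon\pi_0}d-\Bigl(1-\frac{\varepsilon\pi_1}d\Bigr)\Bigr|=\frac{(1-2\varepsilon)|\Delta_i|}{d}\le\frac\beta{7\varepsilon}.$$
Each judgment therefore contributes at most $\beta^2/(6\varepsilon^2)$ to the Kullback–Leibler divergence between the worlds. By the chain rule, the total is at most $k\beta^2/(6\varepsilon^2)=O(c)$. By Pinsker's inequality, the two output probabilities differ by $O(\sqrt c)$. Since $\varepsilon^2m\ge1/c$, this is a contradiction for small $c$. ∎

**Remark 5.4.** The theorem gives an unconditional lower bound in the oracle model of Brown-Cohen et al. (2024). For each $w$, add $10n$ questions whose true answer is $M(w)$. Consider the fixed polynomial-time machine that reads the $n$ original answers $w$ and returns the majority of the corresponding new answers.

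A $(1/100)$-spread set corrupts half of the new answers for some $w$ with probability at most $2^{11n}100^{-5n}$, so this machine remains tolerant. If each answer is flipped independently with probability at most $p$, Markov's inequality shows that the output changes with probability at most $90p+2p$. The machine is thus $O(1)$-Lipschitz in their sense.

A query to a new question, including its independent error, can be simulated with one evaluation of $M$. So for fixed $\varepsilon$, any protocol with polynomial-time parties that works for all these oracles needs $\Omega(\varepsilon^2\sqrt n)$ judgments. Without errors, $O(1)$ judgments suffice.

## 6 Discussion and Open Problems

Persistent random errors do not by themselves make oversight expensive. A constant number of judgments suffices even against an opponent who knows every error. What can be expensive is the honest debater's search for a part of the dispute that the opponent could not have arranged. Monotonicity makes this search efficient, while the Lipschitz condition does not.

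Three limitations remain. First, Theorem 4.1 loses a polylogarithmic factor in the error rate, and we do not know whether an efficient debater can handle a constant rate for every tolerant monotone computation. Second, our running times are polynomial in the number of questions that $M$ might ask. The positive results therefore do not cover machines that choose their questions adaptively from an exponentially large set. Third, the lower bound places the hard function in an oracle. It would be interesting to prove it for explicit circuits under a cryptographic assumption.
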